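# Effective Capacity as a Non-Asymptotic Queueing Guarantee for Time-Correlated Block Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant rate stream is sent through a buffer over a stationary block Rayleigh fading channel with arbitrary time correlation. Effective capacity is known to describe the stationary queue length $Q$ in the limit of large buffers. We prove that it gives a guarantee at every buffer size. The rate is at most the effective capacity with exponent $\lambda$ if and only if $\mathsf E(Q-x)^+\le e^{-\lambda x}/\lambda$ for all $x\ge0$, and then $\Pr\{Q>x\}\le e^{1-\lambda x}$. This holds at every signal-to-noise ratio (SNR) and load, with no Markov or mixing assumption. It covers single-antenna and diversity channels, and MIMO channels with independently fading transmit antennas or Kronecker correlation. It fails for Rician fading. For i.i.d. diversity branches with a Doppler spectral density, we give an explicit delay exponent valid at all SNRs. We also prove Kingman's mean bound, with the asymptotic variance of the service, under arbitrary spatial correlation. For the single-antenna Clarke model, the mean delay grows like $(1-\theta)^{-1}\ln\frac1{1-\theta}$ as the load $\theta$ tends to one, and we find the constant.

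**Keywords:** correlated Rayleigh fading, buffer-aided communication, effective capacity, queue length distribution, packet delay.

## I. Introduction

A transmitter that carries a constant rate stream over a fading channel must store data during fades. Its designer needs to know how large the buffer should be and how long packets will wait. Both answers depend strongly on the time correlation of the channel, which ergodic capacity ignores.

The usual tool is the effective capacity $\alpha(\lambda)$ of Wu and Negi [1]. If the arrival rate is $\alpha(\lambda)$, then under regularity conditions $x^{-1}\ln\Pr\{Q>x\}\to-\lambda$ [2]. This limit says nothing about any given buffer size. In general queues, the approximation $\Pr\{Q>x\}\approx e^{-\lambda x}$ can be wrong by orders of magnitude in either direction [3].

Dong and Fan [4] noted this limitation and solved one case exactly: independent Rayleigh blocks in the low SNR regime. Their method rests on the memoryless property of the exponential service, and they left general fading channels open. That property is lost once the SNR is not small or the blocks are correlated.

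Several non-asymptotic bounds are available. For independent blocks, Kingman's inequality gives $\Pr\{Q>x\}\le e^{-\lambda x}$ [5]. Union bounds [6], [7] allow dependence, but even for independent blocks their prefactor is infinite at the true exponent and grows without limit with the load. Martingale bounds and their refinements [8]–[11] are much sharper. They require a Markov or predictive state, and their constants are computed from its dynamics. Wald martingales for stationary increments exist under further limit assumptions [12], and exponential bounds are known when the net input is itself Gaussian [13]. We know of no earlier bound with the exact exponent and a channel-independent prefactor for correlated Rayleigh fading. Clarke's standard model, in particular, is band-limited and has no finite-dimensional Markov state.

In this paper, we prove such a bound (Theorem 1) for every SNR and every time correlation. MIMO channels need a condition on the spatial correlation, which the Kronecker model satisfies. For i.i.d. diversity branches, we show that the low SNR regime has the smallest delay exponent at a given load, which makes the bound explicit (Theorem 2). We then bound the mean queue length (Theorem 3) and find its heavy traffic asymptotics when the squared correlations have at most logarithmically growing sums (Theorem 4).

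The key idea is a substitute for the memoryless property. The queue length is the sum of the amounts by which the net input exceeds its previous records. Each amount is a decreasing function of a plurisubharmonic function of the channel. We show that it is therefore positively correlated with the exponential of the subsequent net input. This turns Wald's identity into an inequality in the direction we need.

Section II gives the channel and queueing models. Section III treats the queue length and Section IV the packet delay. Section V evaluates the bounds, and Section VI concludes.

## II. System Model and Queueing Formulation

### A. The Block Fading Channel Model

Let $H_n$ be the $N_r\times N_t$ channel matrix in block $n$. The process $\{H_n\}$ is stationary, nonzero and *Rayleigh*: every finite collection of its entries is a complex-linear image of independent $\mathcal{CN}(0,1)$ variables. Singular covariances are allowed.

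Let $W$ be the bandwidth, $T_B$ the block length, $w=WT_B$, and $\rho>0$ the SNR. The service in block $n$, in nats, is
$$s_n=w\ln\det(I+\rho H_nH_n^*). \tag{1}$$
All results also cover the low SNR model used in [4],
$$s_n=w\rho\|H_n\|^2, \tag{2}$$
where $\|\cdot\|$ is the Frobenius norm. Write $S_k=s_1+\dots+s_k$ and $\nu=\mathsf E s_n$.

Except in Theorem 3, we assume the following.

**Condition (A).** The $N_t$ column processes of $\{H_n\}$ are mutually independent.

This places no restriction on correlation in time or among receive antennas, and it is vacuous for $N_t=1$. If $N_r=1$, or in model (2), we can stack all entries into one column without changing $s_n$. So these cases need no condition either.

The Kronecker model $H_n=AG_nB$, where the entries of $G_n$ are i.i.d. stationary Rayleigh processes, is also covered. Take a singular value decomposition $B=U\Sigma V^*$. Then $\{G_nU\}$ has the law of $\{G_n\}$, and $AG_nU\Sigma$ has independent columns and the same service as $H_n$.

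### B. The Queueing Model

A packet of $L_p$ nats enters an infinite first-in first-out buffer at the start of each block. The load is $\theta=L_p/\nu\in(0,1)$, and we put $\varepsilon=\nu-L_p$. The queue length at the end of block $n$ satisfies $Q_n=(Q_{n-1}+L_p-s_n)^+$. Its minimal stationary solution [14] is
$$Q_n=\sup_{k\ge0}\sum_{i=0}^{k-1}(L_p-s_{n-i}). \tag{3}$$
We write $Q=Q_0$, and $Q^{(n)}$ for the same supremum restricted to $k\le n$. We do not assume that $Q$ is finite.

For $\lambda>0$, the effective capacity in nats per block is
$$\alpha(\lambda)=-\lim_{n\to\infty}\frac1{n\lambda}\ln\mathsf E e^{-\lambda S_n}. \tag{4}$$
We will see that this limit exists.

## III. Queue Length Distribution

### A. A Correlation Inequality

A continuous function on $\mathbb C^n$ is *plurisubharmonic* (psh) if it is subharmonic on every complex line. It is *circular* if it is invariant under $z\mapsto e^{i\omega}z$.

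Fix $N$ consecutive blocks. Let $\mathcal P$ be the class of continuous psh functions $u(H_1,\dots,H_N)$ that are bounded below and have the following invariance: for each $j$, $u$ is unchanged when the $j$-th columns of all $N$ matrices are multiplied by a common $e^{i\omega}$.

The class contains the constants and is closed under sums, maxima and positive multiples. It contains each $s_i$. This is clear for (2). For (1), the Cauchy–Binet formula writes the determinant as a sum of squared moduli of holomorphic polynomials, and the logarithm of such a sum is psh.

We need two known results. Let $\gamma$ be the standard complex Gaussian measure on $\mathbb C^n$.

**Lemma 1.**

(a) (Hörmander [15, Thm. 2.2.1′].) Let $\Omega\subset\mathbb C^n$ be open and pseudoconvex. Let $f=\sum_j f_j\,d\bar z_j$ be $\bar\partial$-closed, with $f_j\in L^2(\Omega,\gamma)$. Then $\bar\partial v=f$ has a solution with $\int_\Omega|v|^2d\gamma\le\int_\Omega\sum_j|f_j|^2d\gamma$.

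(b) (Berndtsson [16, Thm. 1.2].) Let $\phi(t,z)$ be psh on $\mathbb C^k\times\mathbb C^n$ and circular in $z$ for each $t$. If $\int e^{-\phi(t,z)}dz$ is finite for each $t$, then $-\ln\int e^{-\phi(t,z)}dz$ is psh in $t$.

The idea of combining Hörmander's estimate with circular symmetry, used in the next proof, comes from [16], [17].

**Lemma 2.** Assume (A). Let $u\in\mathcal P$, let $g\ge0$ be continuous and nonincreasing on $\mathbb R$, and let $G=\exp(-\lambda\sum_{i\in J}s_i)$ with $J\subset\{1,\dots,N\}$ and $\lambda>0$. Then
$$\mathsf E[g(u)G]\ge\mathsf E[g(u)]\,\mathsf E[G]. \tag{5}$$
Moreover, $\operatorname{Cov}(g(u),s_i)\le0$ for each $i$.

*Proof.* *Step 1: one Gaussian vector.* Let $\psi$ be continuous, psh, circular and bounded below on $\mathbb C^n$. Suppose that $\Omega=\{\psi<y\}$ is nonempty. It is pseudoconvex. For $z\in\Omega$, the function $\zeta\mapsto\psi(\zeta z)$ is subharmonic and radial. By the maximum principle, $\Omega$ contains the disc $\{\zeta z:|\zeta|\le1\}$.

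Apply Lemma 1(a) to $f=d\bar z_1$. We get $v=\bar z_1+\chi$, with $\chi\in L^2(\Omega,\gamma)$ holomorphic and $\int_\Omega|v|^2d\gamma\le\gamma(\Omega)$. The function $z_1\chi$ is holomorphic and vanishes at $0$, so its mean over the boundary of each such disc is zero. Since $\gamma$ is rotation invariant, $\int_\Omega z_1\chi\,d\gamma=0$. Hence
$$\int_\Omega|z_1|^2d\gamma=\int_\Omega(|v|^2-|\chi|^2)\,d\gamma\le\gamma(\Omega).$$

The same argument works in any unitary coordinates. Thus $\operatorname{Cov}_\gamma(1_\Omega,q)\le0$ for every positive semidefinite Hermitian form $q$. By a linear change of variables, this also holds for the Gaussian probability measures $\gamma_r\propto e^{-rq}\gamma$, $r\ge0$. Therefore
$$\frac d{dr}\gamma_r(\Omega)=-\operatorname{Cov}_{\gamma_r}(1_\Omega,q)\ge0.$$
Comparing $r=1$ with $r=0$ gives $\int_\Omega e^{-q}d\gamma\ge\gamma(\Omega)\int e^{-q}d\gamma$.

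Call an integral of functions $e^{-q}$ against a finite positive measure a *Gaussian mixture*. Since $e^{-\psi}=\int1_{\{\psi<y\}}e^{-y}dy$, every Gaussian mixture $\widetilde G$ satisfies
$$\int e^{-\psi}\widetilde G\,d\gamma\ge\int e^{-\psi}d\gamma\int\widetilde G\,d\gamma. \tag{6}$$

*Step 2: one column at a time.* By (A), the $j$-th columns of $H_1,\dots,H_N$ are a linear function of $\xi_j$, where $\xi_1,\dots,\xi_{N_t}$ are independent standard complex Gaussian vectors.

With the other vectors fixed, $G$ is a Gaussian mixture in $\xi_j$. This is immediate for (2). For (1), let $h$ be the $j$-th column of $H$. The matrix $B=I+\rho(HH^*-hh^*)$ is positive definite and does not depend on $h$. The claim follows from
$$\det(I+\rho HH^*)=(1+\rho h^*B^{-1}h)\det B,$$
$$(1+y)^{-a}=\frac1{\Gamma(a)}\int_0^\infty e^{-\tau y}\tau^{a-1}e^{-\tau}d\tau\qquad(a>0),$$
because products of Gaussian mixtures are Gaussian mixtures.

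Let $F_0=e^{-u}$ and $G_0=G$. Let $F_j$ and $G_j$ be their expectations over $\xi_1,\dots,\xi_j$. Each $-\ln F_j$ is continuous, bounded below and circular in each remaining vector. It is psh by induction, using Lemma 1(b) with $\phi=-\ln F_{j-1}+|\xi_j|^2$. As a function of $\xi_j$, $G_{j-1}$ is an average of Gaussian mixtures. So (6) gives
$$\int F_{j-1}G_{j-1}\,d\gamma(\xi_j)\ge F_jG_j .$$
Iterating over $j$ proves (5) for $g(y)=e^{-y}$.

*Step 3: general $g$.* Apply Step 2 to $k(u-y)^+\in\mathcal P$ and let $k\to\infty$. This proves (5) with $1_{\{u\le y\}}$ in place of $g(u)$. Each event $\{g(u)\ge\tau\}$ has this form or is trivial, so integration over $\tau>0$ gives (5).

Finally, take $J=\{i\}$. The two sides of (5) agree at $\lambda=0$, and $g(u)$ is bounded. Comparing their right derivatives gives the covariance inequality. ∎

### B. The Stationary Queue Length

Put $X_k=kL_p-S_k$ and $a_k(\lambda)=\mathsf Ee^{\lambda X_k}$, so that $a_0=1$. Lemma 2 with $u=S_k$ and $g(y)=e^{-\lambda y}$ gives $a_{k+l}\ge a_ka_l$. Also $a_k\le e^{k\lambda L_p}$. By Fekete's lemma, the limit (4) exists and
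$$\lambda\,(L_p-\alpha(\lambda))=\lim_{k\to\infty}\frac{\ln a_k(\lambda)}k=\sup_{k\ge1}\frac{\ln a_k(\lambda)}k. \tag{7}$$

**Theorem 1.** Consider a stationary Rayleigh channel satisfying (A), at any SNR. For every $\lambda>0$, the following are equivalent:

1. $L_p\le\alpha(\lambda)$;
2. $\mathsf E(Q-x)^+\le e^{-\lambda x}/\lambda$ for all $x\ge0$;
3. $\Pr\{Q>x\}\le e^{1-\lambda x}$ for all $x\ge0$;
4. $\limsup_{x\to\infty}x^{-1}\ln\Pr\{Q>x\}\le-\lambda$.

Statement 2 says that $Q$ is smaller, in the increasing convex order, than an exponential variable of rate $\lambda$. Thus $\alpha(\lambda)$ is exactly the largest rate for which this domination holds.

*Proof.* The time-reversed channel satisfies the same assumptions and gives the same law of each $S_k$. Indexing the blocks backwards, we may therefore write $Q=\sup_{k\ge0}X_k$.

*1 implies 2.* By (7), $a_k\le1$ for all $k$. Fix $x\ge0$ and define
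$$M_k=\max(x,X_1,\dots,X_k),\qquad \Delta_k=M_k-M_{k-1},\qquad Z_k=e^{\lambda\Delta_k}-1,$$
with $M_0=x$. Then
$$(Q-x)^+=\sum_{k\ge1}\Delta_k,\qquad \Delta_k=(-u_k)^+, \tag{8}$$
where
$$u_k=M_{k-1}-X_k=\max\Big\{x+\sum_{i=1}^k(s_i-L_p),\ \max_{1\le j<k}\sum_{i=j+1}^k(s_i-L_p)\Big\}.$$
Every service appears here with a positive sign, so $u_k\in\mathcal P$. Also $Z_k=g(u_k)$ for the nonincreasing function $g(y)=(e^{-\lambda y}-1)^+$. Lemma 2 and stationarity give
$$\mathsf E\big[Z_ke^{\lambda(X_N-X_k)}\big]\ge\mathsf E[Z_k]\,a_{N-k},\qquad 1\le k\le N. \tag{9}$$

If $\Delta_k>0$, then $M_k=X_k$. Hence in all cases
$$Z_ke^{-\lambda X_k}=e^{-\lambda M_{k-1}}-e^{-\lambda M_k}.$$
The sum of these terms over $k\le N$ is at most $e^{-\lambda x}$. Multiplying by $e^{\lambda X_N}$, taking expectations and using (9), we obtain
$$\sum_{k=1}^N\mathsf E[Z_k]\,a_{N-k}\le e^{-\lambda x}a_N .$$
Multiply by $y^N$, where $0<y<1$, and sum over $N\ge0$. The factor $\sum_Na_Ny^N$ is positive and finite, and it cancels. This leaves $\sum_k\mathsf E[Z_k]y^k\le e^{-\lambda x}$. Let $y\uparrow1$. Statement 2 now follows from $Z_k\ge\lambda\Delta_k$ and (8).

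*2 implies 3.* The claim is trivial for $x<1/\lambda$. Otherwise, Markov's inequality gives
$$\Pr\{Q>x\}\le\lambda\,\mathsf E(Q-x+1/\lambda)^+\le e^{1-\lambda x}.$$

*3 implies 4.* This is immediate.

*4 implies 1.* For $0<\lambda'<\lambda$, we have $a_k(\lambda')\le\mathsf Ee^{\lambda'Q}<\infty$ for all $k$. By (7), $a_k(\lambda')\le1$. Letting $\lambda'\uparrow\lambda$ gives $a_k(\lambda)\le1$ for all $k$, which is statement 1. ∎

Let $\lambda^*$ be the largest $\lambda$ with $L_p\le\alpha(\lambda)$, or $0$ if there is none. It is well defined by (7), because each $a_k$ is continuous and $a_1(\lambda)\to\infty$ as $\lambda\to\infty$.

**Remark 1 (finite buffers).** Suppose that the buffer starts empty and that data exceeding $B$ nats at the end of a block is discarded. This queue never exceeds (3). The loss in block $n$ is at most $L_p$, and it is zero unless $Q_n>B$. So the expected fraction of lost data is at most $e^{1-\lambda^*B}$.

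**Remark 2 (random traffic).** Let the arrivals $A_n\ge0$ be stationary, independent of the channel and associated. This means that increasing functions of them are nonnegatively correlated, as for i.i.d. arrivals. Suppose that the effective bandwidth $\sup_n(n\lambda)^{-1}\ln\mathsf Ee^{\lambda(A_1+\dots+A_n)}$ is at most $\alpha(\lambda)$. Then statements 2 and 3 still hold. To prove (9), apply Lemma 2 conditionally on the arrivals. Then use association, since the conditional mean of $Z_k$ increases in each $A_i$. The rest of the proof is unchanged.

**Remark 3 (Rician fading).** The zero mean of the channel is essential. Let $s_n=|\mu+\mu'(z_n-z_{n-1})|^2$, with $\mu,\mu'>0$ and $z_n$ i.i.d. $\mathcal{CN}(0,1)$. Then
$$S_n\ge n\mu^2+2\mu\mu'\operatorname{Re}(z_n-z_0),$$
so the effective capacity is at least $\mu^2$ for every $\lambda$. Take $L_p<\mu^2$. Then $\Pr\{Q>L_p/2\}\ge\Pr\{s_0<L_p/2\}>0$. Hence statement 3 fails for large $\lambda$, whatever constant replaces $e$.

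### C. An Explicit Exponent

Outside the low SNR regime, $\alpha$ is a limit of high-dimensional integrals. The next theorem shows that the low SNR formula of [1], scaled to the true mean service, is a lower bound at every SNR.

**Theorem 2.** Let $H_n$ be a vector of $m$ i.i.d. Rayleigh processes with unit variance and spectral density $\Phi$ on $[-\frac12,\frac12]$. At every SNR,
$$\alpha(\lambda)\ge\frac m\lambda\int\ln\Big(1+\frac{\lambda\nu}m\Phi(f)\Big)df . \tag{10}$$
Hence $\lambda^*\ge mt/\nu$, where $t$ is the unique positive root of
$$\int\ln(1+t\Phi(f))\,df=\theta t. \tag{11}$$
Both inequalities are equalities in model (2). If $\kappa=\int\Phi^2df$ is finite, then $t\ge2(1-\theta)/\kappa$.

*Proof.* Here $s_i=b(\|H_i\|^2)$, with $b$ concave and $b(0)=0$. Let $\ell_i=\nu\|H_i\|^2/m$, which equals $s_i$ in model (2). For $0\le r\le1$, put $U_r=\sum_{i=1}^n\big(rs_i+(1-r)\ell_i\big)$. Then
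$$\frac d{dr}\mathsf Ee^{-\lambda U_r}=\lambda\sum_{i=1}^n\mathsf E\big[(\ell_i-s_i)e^{-\lambda U_r}\big]. \tag{12}$$

By the Gamma integral in Lemma 2, $e^{-\lambda U_r}$ is a mixture of weights $\exp(-\sum_j\tau_j\|H_j\|^2)$ with $\tau_j\ge0$. Let $K$ be the $n\times n$ covariance matrix of one branch. Under the probability measure tilted by one such weight, the branches are i.i.d. circular Gaussian vectors with covariance
$$K^{1/2}\big(I+K^{1/2}\operatorname{diag}(\tau)K^{1/2}\big)^{-1}K^{1/2}\preceq K .$$
So the tilted law of $H_i$ is the original law of $\sqrt v\,H_i$, for some $v\in[0,1]$. The tilted mean of $\ell_i$ is $v\nu$. The tilted mean of $s_i$ is at least $v\nu$, because $b(vy)\ge vb(y)$. Thus (12) is nonpositive, and
$$\mathsf Ee^{-\lambda S_n}\le\mathsf Ee^{-\lambda U_0}=\det(I+\lambda\nu K/m)^{-m}.$$

Szegő's theorem [18] states that $n^{-1}\ln\det(I+yK)\to\int\ln(1+y\Phi)\,df$ for $y>0$. This proves (10). The function $t^{-1}\int\ln(1+t\Phi)\,df$ decreases continuously and strictly from $1$ to $0$, so (11) has a unique positive root. At $\lambda=mt/\nu$, the right side of (10) equals $L_p$. The last claim follows from $\ln(1+y)\ge y-y^2/2$. ∎

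## IV. Packet Delay

Let $D$ be the number of block ends at which a packet is in the buffer. This is the service time plus the waiting time of [4]. The remaining part of the delay, called the vestige time there, is at most one block.

Packet $n$ is still present at the end of block $n+d$ exactly when $Q_{n+d}>dL_p$. Thus $D$ has the law of $\lceil Q/L_p\rceil$, and
$$\mathsf EQ/L_p\le\mathsf ED\le1+\mathsf EQ/L_p. \tag{13}$$
Theorem 1 gives $\Pr\{D>d\}\le e^{1-\lambda^*L_pd}$ for $d=0,1,\dots$. For the channels of Theorem 2, at every SNR,
$$\Pr\{D>d\}\le e^{1-m\theta td},\qquad \mathsf ED\le1+\frac1{m\theta t}. \tag{14}$$

We next bound the mean in terms of second-order statistics. We use the following result.

**Lemma 3** (Barthe and Cordero-Erausquin [19, Thm. 1])**.** Two circular psh functions of polynomial growth have nonnegative covariance under every centered circular complex Gaussian measure.

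In particular, $c_j=\operatorname{Cov}(s_0,s_j)\ge0$. Put $\sigma_n^2=\sum_{|j|\le n}c_j$ and $\sigma^2=\lim_n\sigma_n^2\in(0,\infty]$.

**Theorem 3.** For every stationary Rayleigh channel, with or without (A),
$$\mathsf EQ^{(n)}\le\frac{\sigma_n^2}{2\varepsilon},\qquad \mathsf EQ\le\frac{\sigma^2}{2\varepsilon}.$$

For independent blocks this is Kingman's bound [20], and we follow his method of squaring the recursion. The use of positive correlation in place of independence in maximal inequalities goes back to Newman and Wright [21].

*Proof.* Let $\widetilde Q_n$ be the queue started empty at time $0$. It has the law of $Q^{(n)}$, so its moments increase with $n$. Let $I$ be the unused service in block $n+1$. Then
$$\widetilde Q_{n+1}-I=\widetilde Q_n+L_p-s_{n+1},\qquad \widetilde Q_{n+1}I=0.$$
Taking means gives $\mathsf EI\ge\varepsilon$. Taking second moments gives
$$\varepsilon^2\le\mathsf EI^2\le\varepsilon^2+c_0-2\varepsilon\,\mathsf E\widetilde Q_n-2\operatorname{Cov}(\widetilde Q_n,s_{n+1}).$$
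The function
$$\widetilde Q_n+S_n=\max_{0\le j\le n}\big((n-j)L_p+S_j\big)$$
is circular and psh. By Lemma 3,
$$-\operatorname{Cov}(\widetilde Q_n,s_{n+1})\le\operatorname{Cov}(S_n,s_{n+1})=c_1+\dots+c_n .$$
This proves the first bound. The second follows by monotone convergence. ∎

Let $r_j$ be the lag-$j$ covariance matrix of the entries of $H_n$. For the heavy traffic limit we assume
$$\sum_{|j|\le n}\|r_j\|^2=O(\ln n). \tag{15}$$
Below, $\|\cdot\|_p$ is the $L^p$ norm. Constants $C$ may depend on $p$ and the channel, but not on $k$ or $\varepsilon$.

**Lemma 4.** Under (15), $\|S_k-k\nu\|_p\le C\sqrt{k\ln(2k)}$ for each $p\ge2$.

*Proof.* The real Hessian of $s_n$ has operator norm at most $4w\rho$. This is clear for (2). For (1), put $G=I+\rho HH^*$. The second derivative of $\ln\det G$ in the direction $E$ is
$$2\rho\operatorname{tr}(G^{-1}EE^*)-\rho^2\big\|G^{-1/2}(EH^*+HE^*)G^{-1/2}\big\|^2,$$
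and both $G^{-1/2}$ and $\sqrt\rho\,G^{-1/2}H$ are contractions.

Write the real coordinates of $H_1,\dots,H_k$ as $\Sigma^{1/2}\xi$, with $\xi$ standard Gaussian. The Hessian of $S_k$ in $\xi$ is $\Sigma^{1/2}B\Sigma^{1/2}$, where $B$ is symmetric and block diagonal with operator norm at most $4w\rho$. Its Frobenius norm is at most $4w\rho\|\Sigma\|$, which is at most $C\sqrt{k\ln(2k)}$ by (15).

The Gaussian Poincaré inequality in $L^p$ [22, Thm. 2.2] gives $\|F-\mathsf EF\|_p\le C_p\big\|\|\nabla F\|\big\|_p$ for smooth Euclidean-valued $F$, with $C_p$ independent of the dimensions. Apply it to $S_k$ and then to $\nabla S_k$, whose mean is zero because $S_k$ is even. ∎

**Theorem 4.** Fix a channel satisfying (A) and (15), and let $\varepsilon\downarrow0$.

(a) If $\sigma^2<\infty$, then $\mathsf EQ\sim\sigma^2/(2\varepsilon)$.

(b) If $\sigma_n^2\sim\eta\ln n$ with $\eta>0$, then $\mathsf EQ\sim\eta\,\varepsilon^{-1}\ln(1/\varepsilon)$.

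*Proof.* Fix $0<\delta<1$ and $p>16/\delta$. Since $X_k=(k\nu-S_k)-k\varepsilon$, Lemma 4 gives
$$\mathsf E(X_k^+)^i\le\frac{\mathsf E|S_k-k\nu|^p}{(k\varepsilon)^{p-i}}\le\frac{C(k\ln 2k)^{p/2}}{(k\varepsilon)^{p-i}},\qquad i=1,2. \tag{16}$$
In particular, $\|Q\|_2\le\sum_k\|X_k^+\|_2<\infty$.

*Upper bound.* Take $n=\lceil\varepsilon^{-2-\delta}\rceil$. By (16),
$$\mathsf EQ-\mathsf EQ^{(n)}\le\sum_{k>n}\mathsf EX_k^+\le C\varepsilon^{1-p}n^{2-p/2}(\ln 2n)^{p/2}.$$
Apart from the logarithm, this has order $\varepsilon^{\delta p/2-3-2\delta}$, so it tends to zero. Theorem 3 now gives
$$2\varepsilon\,\mathsf EQ\le\sigma_n^2+o(1). \tag{17}$$

*Lower bound.* Take $k=\lceil\varepsilon^{-2+\delta}\rceil$. Let $Y\ge0$ be the total unused service of the stationary queue in blocks $1,\dots,k$. Then $Q_k-Y=Q_0+X_k$, so $\mathsf EY=k\varepsilon$. Squaring, and using $\mathsf EQ_k^2=\mathsf EQ_0^2$ and $Q_kY\ge0$, we get
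$$2k\varepsilon\,\mathsf EQ+2\operatorname{Cov}(Q_0,S_k)\ge\operatorname{Var}S_k-\mathsf EY^2.$$
By (8) with $x=0$, $Q_0$ is an $L^2$-convergent sum of terms $(-u)^+$ with $u\in\mathcal P$. Hence Lemma 2 gives $\operatorname{Cov}(Q_0,S_k)\le0$.

It remains to bound $\mathsf EY^2$. We have
$$Y=\max_{j\le k}(S_j-jL_p-Q_0)^+\le k\varepsilon+\max_{j\le k}|S_j-j\nu| .$$
Lemma 4 and $k\varepsilon\le\sqrt{2k}$ give $\|Y\|_4\le\|Y\|_p\le Ck^{1/2+2/p}$. By Hölder's inequality,
$$\mathsf EY^2\le(\mathsf EY)^{2/3}\|Y\|_4^{4/3}\le Ck\,(k\varepsilon^2)^{1/3}k^{8/(3p)}=o(k),$$
because $p>16/\delta$. Therefore
$$2\varepsilon\,\mathsf EQ\ge\frac{\operatorname{Var}S_k}k-o(1)=\frac1k\sum_{j=0}^{k-1}\sigma_j^2-o(1). \tag{18}$$

In case (a), the right sides of (17) and (18) both tend to $\sigma^2$. In case (b), they are asymptotic to $\eta(2+\delta)\ln(1/\varepsilon)$ and $\eta(2-\delta)\ln(1/\varepsilon)$, respectively. Let $\delta\downarrow0$. ∎

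Theorem 4 shows that the constant in statement 2 of Theorem 1 is optimal. Consider model (2) in the setting of Theorem 2, with any spectrum for which $\kappa<\infty$. Parseval's identity gives $\sigma^2=\nu^2\kappa/m$, so $\lambda^*\ge2\varepsilon/\sigma^2$. Hence
$$1\ge\lambda^*\mathsf EQ\ge2\varepsilon\,\mathsf EQ/\sigma^2\to1\qquad(\theta\uparrow1).$$

Clarke's model falls under case (b).

**Corollary 1.** Consider a single-antenna channel with $r_j=J_0(2\pi f_Dj)$, where $0<f_D<\frac12$ is the Doppler frequency in cycles per block. At any fixed SNR,
$$\mathsf ED\sim\frac{\beta^2}{\pi^2f_D\nu^2}\cdot\frac1{1-\theta}\ln\frac1{1-\theta}\qquad(\theta\uparrow1),$$
where $\beta=w-\nu/\rho$ in model (1) and $\beta=\nu$ in model (2).

*Proof.* Write $s_0=b(y)$, where $y=|H_0|^2$ is a unit exponential variable. The Laguerre expansion of the bivariate Rayleigh law gives $c_j=\sum_{q\ge1}\beta_q^2|r_j|^{2q}$, where $\beta_q$ are the Laguerre coefficients of $b$. Integration by parts gives $\nu=\mathsf Eb'(y)$ and
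$$|\beta_1|=\mathsf E[(y-1)b(y)]=\mathsf E[yb'(y)]=\beta .$$
Thus $c_j=\beta^2r_j^2+O(r_j^4)$. The asymptotic expansion of $J_0$ gives, for $j\ge1$,
$$r_j^2=\frac{1+\sin(4\pi f_Dj)}{2\pi^2f_Dj}+O(j^{-2}).$$
The oscillating terms have bounded partial sums. So (15) holds and $\sigma_n^2\sim\beta^2\ln n/(\pi^2f_D)$. The claim follows from Theorem 4(b) and (13). ∎

## V. Numerical Results

We first compare the bound $\mathsf EQ\le\nu/t$ with the exact value for the channel of [4]. There $m=1$ and $\Phi=1$, so (11) reads $\ln(1+t)=\theta t$. The queue length is an M/D/1 waiting time, with mean $\nu\theta^2/(2(1-\theta))$.

| Load $\theta$ | Exact $\mathsf EQ/\nu$ | Bound $1/t$ |
|---|---|---|
| 0.693 | 0.78 | 1 |
| 0.811 | 1.74 | 2 |
| 0.953 | 9.68 | 10 |

Next consider Clarke's spectrum, $\Phi(f)=1/(\pi\sqrt{f_D^2-f^2})$ for $|f|<f_D$. Put $a=t/(\pi f_D)$. The integral in (11) is evaluated by substituting $f=f_D\cos\varphi$ and differentiating in $a$. For $a\le1$, the equation becomes
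$$\theta=1+\frac2{\pi a}\left[\sqrt{1-a^2}\,\ln\frac{1+\sqrt{1-a^2}}a+\ln\frac a2\right].$$
Take one antenna, $T_B=10^{-4}$ s and a Doppler frequency of 100 Hz, so that $f_D=0.01$. Then (14) gives the following guarantees, in blocks and rounded up.

| $a$ | Load $\theta$ | Bound on $\mathsf ED$ | $d$ ensuring $\Pr\{D>d\}\le10^{-6}$ |
|---|---|---|---|
| 1 | 0.559 | 58 | 845 |
| 0.5 | 0.687 | 94 | 1373 |
| 0.2 | 0.820 | 196 | 2875 |
| 0.1 | 0.889 | 360 | 5308 |

These values hold at every SNR, with the load measured against the ergodic capacity at that SNR. With $m$ independent branches, the last column is divided by $m$, up to rounding.

## VI. Conclusion

For stationary Rayleigh channels satisfying (A), the large-buffer exponent bounds the queue at every buffer size, whatever the SNR and the time correlation. Effective capacity is exactly the largest rate at which the queue is dominated, in the increasing convex order, by the corresponding exponential variable.

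Two questions remain open. We do not know whether the factor $e$ in the tail bound can be replaced by $1$, as it can for independent blocks. We have also not removed condition (A) from Theorem 1 for MIMO channels outside the low SNR model, although Theorem 3 does not need it.
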